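# On the Size Bound in the ILP-Consistency Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable-bounded ILP-consistency problem takes sets $E^+$ and $E^-$ of ground Horn clauses and a unary integer $k$. It asks whether some function-free Horn clause with at most $k$ *variables* subsumes all of $E^+$ and none of $E^-$. Arities are unrestricted. We show that every solvable instance of size $n$ has a solution with at most $n^{(1+o(1))\log_2 n}$ literals, and that some instances need this many. The problem is not $\Sigma_3^P$-hard unless the exponential hierarchy collapses. It is not in $\Sigma_2^P$ unless Boolean formulae with three quantifier blocks have subexponential $\Sigma_2$ algorithms. If $k$ is written in binary, the problem is $\mathbf{NEXP}^{\mathbf{NP}}$-complete, whether variables or literals are counted, and remains hard with a gap of $2^{n^\varepsilon}$ for some $\varepsilon>0$.

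## 1 Introduction

A basic task of inductive logic programming (ILP) is to find a small clause that agrees with given examples. Gottlob, Leone and Scarcello [7] proved that deciding the existence of a consistent function-free Horn clause with at most $k$ literals is $\Sigma_2^P$-complete. They concluded that the task can be handed, after a polynomial translation, to a system for disjunctive logic programming.

Their upper bound rests on two conventions: $k$ counts literals, and $k$ is polynomial. We examine what happens when either is dropped.

The number of variables is the other usual measure of a clause [1, 12]. A clause with $k$ variables may contain $k^r$ literals with one predicate of arity $r$. It can therefore no longer be guessed in polynomial time, and the obvious upper bound is $\Sigma_3^P$. For unrestricted arities we prove the following.

- **Length.** With $k$ in unary, the shortest solution of a solvable instance of size $n$ has $n^{(1+o(1))\log_2 n}$ literals in the worst case (Theorem 7). The same expression gives the largest VC dimension of $n$-variable clauses over $n$ predicates, on examples of size $n$ (Proposition 10).
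- **A problem between two levels.** The variable-bounded problem translates into a $\Sigma_2^P$ problem in time $n^{O(\log n)}$. Under an analogue of the exponential time hypothesis, time $n^{o(\log n)}$ does not suffice. Yet the problem is not even $\Pi_2^P$-hard unless the exponential hierarchy collapses (Corollary 9). Its position resembles that of computing the VC dimension, which appears to lie between **P** and **NP** [15].
- **Binary bounds.** With $k$ in binary, both the literal-bounded and the variable-bounded problem are $\mathbf{NEXP}^{\mathbf{NP}}$-complete, and hard with a gap of $2^{n^\varepsilon}$ (Theorem 11). This holds already for 1,2-nondeterminate clauses (Corollary 12).

Thus the $\Sigma_2^P$ upper bound of [7] provably fails for binary bounds. Under the stated hypothesis it also fails when variables are counted, though only by a quasi-polynomial margin.

## 2 Preliminaries and Previous Results

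### 2.1 Complexity Theory

Logarithms are binary, $[N]=\{0,\dots,N-1\}$, and reductions are polynomial-time many-one reductions. The class $\Sigma_2\mathrm{TIME}(t)$ consists of the languages decided in time $O(t)$ by an existential phase followed by a universal phase. The second level of the exponential hierarchy is $\mathbf{NEXP}^{\mathbf{NP}}=\bigcup_c\Sigma_2\mathrm{TIME}(2^{n^c})$ (see [9]).

The following assumption is used only in Corollary 9. It strengthens $\Sigma_2^P\ne\Sigma_3^P$ in the way the exponential time hypothesis [10] strengthens $\mathbf P\neq\mathbf{NP}$.

**(H)** Validity of formulae $\exists X\forall Y\exists Z\,F$, with $F$ in 3CNF and $v$ variables in total, is not in $\Sigma_2\mathrm{TIME}(2^{o(v)})$.

We introduce a class in which the last quantifier sees little of the preceding one.

**Definition 1.** A language $L$ is in $\Sigma_3^P[\log]$ if there are a polynomial $N=N(|w|)$ and a polynomial-time algorithm $V$ such that
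$$w\in L\iff \exists x\in\{0,1\}^N\ \forall y\in[N]^N\ \exists z\in\{0,1\}^N:\ V(w,x,y,z)\text{ accepts},$$
where $V$ has random access to $y$ and reads only $O(\log|w|)$ of its entries.

We have $\Sigma_2^P\subseteq\Sigma_3^P[\log]\subseteq\Sigma_3^P$. For the first inclusion, let $z$ name a true conjunct of a 3DNF matrix.

Section 4 uses two known tools.

**(T1)** *Polynomial reconstruction* [8]. Let $\mathbb F$ be a finite field, $S\subseteq\mathbb F^2$, $D\ge1$, and $t>\sqrt{D|S|}$. The polynomials of degree at most $D$ passing through at least $t$ points of $S$ can be listed in time polynomial in $|\mathbb F|$.

**(T2)** *Succinct Cook–Levin theorem* (see [14, Ch. 20]). Let a nondeterministic machine run in time $2^{|w|^{O(1)}}$ on $(w,S)$, where $S$ is a bit string of length $2^{p(|w|)}$ for a polynomial $p$. There is a 3CNF $\Psi_w$, with variable indices of polynomial length and with the bits of $S$ among its variables, such that a value of $S$ extends to a model of $\Psi_w$ iff the machine accepts. A circuit recognising the clauses of $\Psi_w$ is computable from $w$ in polynomial time.

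### 2.2 Inductive Logic Programming

We use the setting $\mathcal S_{HC}$ of [7]. There is no background knowledge. Examples are function-free ground Horn clauses, and hypotheses are Horn clauses whose arguments are variables. A clause is a set of literals, and its *size* is its number of occurrences of predicates and arguments. We count $p$ and $\neg p$ as different predicates, and assume $E^+\ne\emptyset$.

**Definition 2.** A clause $C$ *subsumes* $e$ if $C\vartheta\subseteq e$ for some substitution $\vartheta$. It is *consistent* if it subsumes every member of $E^+$ and no member of $E^-$.

A clause is *1,2-nondeterminate* if its arities are at most 2 and each variable occurs in the head or shares a literal with a head variable.

### 2.3 Complexity Results in ILP

If a consistent clause exists, Plotkin's least general generalisation [16], the direct product of the positive examples, is one. Without a size bound, consistency is co-**NEXP**-complete by results of Willard [18] and of ten Cate and Dalmau [4]. Consistent clauses may need exponentially many variables [5]. These results do not say how long a clause with *few* variables must be, and they do not cover binary bounds. Lemma 6 below is a convenient form of the coordinatewise encoding used in [4].

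Khardon [12] gives learning algorithms for function-free Horn expressions whose cost is exponential in the arity. Arias and Khardon [1] show, through the VC dimension, that the number of literals is an essential parameter. Our bounds also take the size of the examples into account.

Discarding the constraints outside a linear basis is a method of Jansen and Pieterse [11]; see [3] for later work. Lemma 5 combines it with the classical lower bound on the support of a null design [6], which we reprove in the form needed as Lemma 4.

Finally, finding small unsatisfiable subformulae is $\Sigma_2^P$-hard [13], and Umans [17] used dispersers to obtain gaps for monotone $\Sigma_2^P$ minimisation problems. Theorem 11 follows his idea at exponential scale, with a code in place of the disperser.

## 3 The Variable-Bounded Horn Clause ILP-Consistency Problem

**Definition 3.** An instance of the *variable-bounded ILP-consistency problem* is a triple $\langle E^+,E^-,k\rangle$. Its size $n$ is $k$ plus the total size of the examples. A *solution* is a consistent hypothesis with at most $k$ variables, and the question is whether one exists.

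We first show that a small example cannot distinguish a long clause from a suitable subclause.

A *pattern* of width at most $d$ is a set of at most $d$ conditions of the form "position $j$ holds symbol $c$". A finite set of $r$-tuples is *$d$-even* if every such pattern is matched by an even number of its members.

**Lemma 4.** *A nonempty $d$-even set $U$ has at least $2^{d+1}$ members.*

PROOF. The empty pattern shows that $|U|$ is even, which settles $d=0$. For $d>0$, choose a position $j$ at which two members hold different symbols $c$ and $c'$. The members holding $c$ at $j$ form a nonempty $(d-1)$-even set, and so do those holding $c'$. These sets are disjoint, and by induction each has at least $2^d$ members. □

**Lemma 5.** *Let $A$ be a set of $r$-tuples over $k$ variables, let $s\ge0$, and put $d=\lfloor\log(s+1)\rfloor$. There is $B\subseteq A$ with $|B|\le(rk+1)^d$ such that, for every substitution $\vartheta$ and every set $T$ of at most $s$ tuples,*
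$$B\vartheta\subseteq T\ \Longrightarrow\ A\vartheta\subseteq T.$$

PROOF. There are at most $(rk+1)^d$ patterns of width at most $d$ over the variables. For $a\in A$, let $\varphi(a)$ be the vector over $\mathbb F_2$ recording which of them $a$ matches. Choose $B\subseteq A$ whose vectors form a basis of the span of $\varphi(A)$.

Suppose that $B\vartheta\subseteq T$ but $a\vartheta\notin T$ for some $a\in A$. Then $a\notin B$, and $\varphi(a)=\sum_{b\in B'}\varphi(b)$ for some $B'\subseteq B$. Hence $U_0=B'\cup\{a\}$ is $d$-even.

Let $U$ consist of the tuples that are the $\vartheta$-image of an odd number of members of $U_0$. Consider a pattern $\pi$ on a set $J$ of at most $d$ positions. Whether $t\vartheta$ matches $\pi$ depends only on the restriction of $t$ to $J$, and each restriction occurs an even number of times in $U_0$. So $U$ is $d$-even.

Moreover, $a\vartheta\in U\subseteq T\cup\{a\vartheta\}$. Thus $1\le|U|\le s+1<2^{d+1}$, contradicting Lemma 4. □

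If $k\le n$ and $(r+1)s\le n$, the bound of Lemma 5 satisfies
$$(rk+1)^d\le 2n^{\log n+1}.\tag{1}$$
This is clear for $s=0$. Otherwise $s\ge2^{d-1}$, so $rk+1\le n^2/2^{d-1}$. The logarithm of the left side is then at most $d(2\log n+1-d)\le(\log n+\frac12)^2$.

Our lower bounds for consistency share one construction. Fix Boolean *parameters* $u_1,\dots,u_m$. A *scheme* has the form
$$\sigma=\rho\big(f_1(w_1),\dots,f_r(w_r)\big).$$
Here $\rho\subseteq\{0,1\}^r$ is listed explicitly, the $f_j$ are symbols called *sorts*, and each $w_j$ is a word of length $m$ whose $i$-th letter $w_j[i]$ is $0$, $1$, $*$ or $u_i$.

Replacing the parameters by bits gives an *instance* of $\sigma$. It is a constraint on Boolean *unknowns* $f(w)$, where $w\in\{0,1,*\}^m$. Letters that we do not display are $*$. In particular, for a set $S$ of parameters, $f(S)$ has those parameters in their own positions and $*$ elsewhere.

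Given a list of schemes, let $\Phi$ be the set of their instances, each labelled by its scheme. Introduce a predicate $p_\sigma$ for every scheme, and define headless examples as follows.

- For $1\le i\le m$, the body of the positive example $e_i^+$ contains, for each $\sigma$, the atoms obtained from $p_\sigma(\langle f_1,w_1[i]\rangle,\dots,\langle f_r,w_r[i]\rangle)$ by setting $u_i=0$ and $u_i=1$. The pairs are constants.
- The body of the only negative example $e^-$ contains $p_\sigma(t)$ for each $\sigma$ and each tuple $t$ of its relation.

For instance, take $m=2$ and the single scheme $\mathrm{NAND}(Q_1(u_1*),Q_2(*u_2))$. We obtain
$$\begin{aligned}
e_1^+&=\ \leftarrow p(\langle Q_1,0\rangle,\langle Q_2,*\rangle)\wedge p(\langle Q_1,1\rangle,\langle Q_2,*\rangle),\\
e_2^+&=\ \leftarrow p(\langle Q_1,*\rangle,\langle Q_2,0\rangle)\wedge p(\langle Q_1,*\rangle,\langle Q_2,1\rangle),\\
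e^-&=\ \leftarrow p(0,0)\wedge p(0,1)\wedge p(1,0).
\end{aligned}$$

For $U\subseteq\Phi$, let $C_U$ be the headless clause with one atom $p_\sigma(v_1,\dots,v_r)$ for each instance $\rho(v_1,\dots,v_r)\in U$ of a scheme $\sigma$. The unknowns serve as its variables.

**Lemma 6.** *The clause $C_U$ is consistent iff $U$ is unsatisfiable. For every consistent clause $C$ there are a substitution $\eta$ and an unsatisfiable $U\subseteq\Phi$ with $C\eta=C_U$. In particular, $C$ has at least as many literals and variables as $C_U$.*

PROOF. The substitution $f(w)\mapsto\langle f,w[i]\rangle$ maps $C_U$ into $e_i^+$. The substitutions mapping $C_U$ into $e^-$ are exactly the satisfying assignments of $U$. This proves the first claim.

Now let $C$ be consistent, with $C\vartheta_i\subseteq e_i^+$ for all $i$. Then $C$ is headless. For each of its atoms $p_\sigma(X_1,\dots,X_r)$ and each $i$, there is a bit $\beta_i$ such that, for all $j$, the constant $X_j\vartheta_i$ is $\langle f_j,w_j[i]\rangle$ with $u_i=\beta_i$.

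Hence, for each variable $X$, the constants $X\vartheta_1,\dots,X\vartheta_m$ have a common sort $f$, and their letters spell a word $w$. Put $X\eta=f(w)$. The atom above becomes the instance of $\sigma$ given by $\beta_1,\dots,\beta_m$. So $C\eta=C_U$ for some $U\subseteq\Phi$. If $U$ were satisfiable, $C$ would subsume $e^-$. □

A *selector* is a complete binary tree of unknowns with the following constraints: the root is 1, and each inner node is the integer sum of its two children. The latter relation has three tuples. The satisfying assignments of a selector put 1 on exactly one path from the root to a leaf.

Let $\lambda(n)$ be the least number such that every solvable instance of size at most $n$ has a solution with at most $\lambda(n)$ literals.

**Theorem 7.** *We have $\lambda(n)=n^{(1+o(1))\log n}$. The lower bound holds with a single negative example over two constants.*

PROOF. *Upper bound.* Let $C$ be a solution. It uses at most $n$ predicates, since all of them occur in a positive example. For each predicate $p$, let $s$ be the largest number of $p$-literals in a negative example, and apply Lemma 5 to the argument tuples of $p$ in $C$.

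The resulting subclause still subsumes the positive examples. By Lemma 5 it subsumes no negative example. By (1) it has at most $2n^{\log n+2}$ literals.

*Lower bound.* Let $d\ge2$, and take $d$ consecutive blocks $Z_1,\dots,Z_d$ of $d$ parameters each. Write $Q_j(v)$ when the word $v$ starts at the first position of block $j$. We use three kinds of schemes:

- $Q_j(\epsilon)=1$ for each $j$, where $\epsilon$ is the empty word;
- $Q_j(v)=Q_j(v0)+Q_j(v1)$ for each $j$ and each proper prefix $v$ of $Z_j$;
- $\mathrm{NAND}(Q_1(Z_1),\dots,Q_d(Z_d))$, where $\mathrm{NAND}=\{0,1\}^d\setminus\{(1,\dots,1)\}$.

Thus $\Phi$ consists of $d$ selectors with $2^d$ leaves each, together with $2^{d^2}$ NAND constraints, one for each choice of a leaf in every selector.

The set $\Phi$ is unsatisfiable, so $C_\Phi$ is a solution for $k=d(2^{d+1}-1)$. If any one NAND constraint is omitted, selecting its leaves satisfies all the rest. By Lemma 6, every consistent clause has at least $2^{d^2}$ literals.

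The positive examples have total size $O(d^4)$, while $k$ and the size of $e^-$ are $O(d2^d)$. An instance of size at most $n$ can therefore have $d=\log n-O(\log\log n)$. □

Call an instance *narrow* if, within each negative example, the literals of any one predicate agree in all but at most $\log n$ argument positions.

**Theorem 8.** *The variable-bounded ILP-consistency problem belongs to $\Sigma_3^P\cap\Sigma_2\mathrm{TIME}(n^{O(\log n)})$ and is $\Sigma_3^P[\log]$-hard. Its restriction to narrow instances is $\Sigma_3^P[\log]$-complete. Hardness holds with a single negative example over two constants.*

PROOF. *Membership.* For the quasi-polynomial bound, guess a hypothesis with at most $k$ variables and $2n^{\log n+2}$ literals, together with substitutions into the positive examples. Then check universally that no substitution maps it into a negative example.

For $\Sigma_3^P$, guess a substitution $\vartheta_e$ on $X_1,\dots,X_k$ for each $e\in E^+$. Call a literal $\ell$ over these variables *common* if $\ell\vartheta_e\in e$ for all $e\in E^+$. Guess also at most one common positive literal, and let $C^*$ consist of it and of all common negative literals.

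Every solution is contained in some $C^*$, which is then a solution too. Membership of a literal in $C^*$ is decidable in polynomial time. Finally, $C^*$ is a solution iff
$$\forall e\in E^-\ \forall\vartheta\ \exists \ell\in C^*:\ \ell\vartheta\notin e,$$
where $\vartheta$ takes its values among the constants of $e$ and one dummy constant.

For narrow instances, let one entry of $y$ specify $e$, and let $k$ further entries specify $\vartheta$. To verify $\ell\vartheta\notin e$, it suffices to read $\vartheta$ at the at most $\log n$ positions where the relevant literals of $e$ vary, and at one further position named by $z$. This gives membership in $\Sigma_3^P[\log]$.

*Hardness.* Let $L$, $V$ and $N$ be as in Definition 1. We may assume that $N$ is a power of two and that $V$ always reads exactly $d=O(\log|w|)$ entries.

Append to $z$ blocks $Z_1,\dots,Z_d$ of $2\log N$ bits, where $Z_j$ encodes a pair $(i_j,c_j)\in[N]^2$. Without seeing $y$, one can check that $V$, given the answers $c_1,\dots,c_d$, asks for the entries $i_1,\dots,i_d$ and accepts. Express this check by a 3CNF $F(x,z)$, adding auxiliary variables to $z$. Then $w\in L$ iff some $x$ satisfies
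$$\forall y\in[N]^N\ \exists z:\quad F(x,z)\wedge\bigwedge_{j=1}^d y_{i_j}=c_j.\tag{2}$$

The parameters of our schemes are the bits of $x$ and $z$. The unknowns are:

- $X_i(0)$ and $X_i(1)$, obtained from $X_i(\{x_i\})$, for $1\le i\le N$;
- $K_\gamma(\alpha)$, obtained from $K_\gamma(S_\gamma)$, where $\gamma$ is a clause of $F$, $S_\gamma$ is its set of variables, and $\alpha$ is an assignment to $S_\gamma$;
- $Q_j(i,c)$, obtained from $Q_j(Z_j)$, for $1\le j\le d$ and $i,c\in[N]$;
- for each $i\in[N]$, the nodes of a selector with leaves $Y_{i,c}$, $c\in[N]$;
- $A_0,\dots,A_g$, with $g$ defined next.

Unknowns of the last two kinds have their own sorts and involve no parameters.

Form disjoint *groups* $G_1,\dots,G_g$ as follows. Each pair $\{X_i(0),X_i(1)\}$ is a group. Each $Q_j(i,c)$, each selector node, and each $K_\gamma(\alpha)$ such that $\alpha$ satisfies $\gamma$ is a singleton group. The remaining unknowns belong to no group.

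The schemes are:

1. the constraints of the selectors, and all equations $Q_j(i,c)=Y_{i,c}$;
2. $A_0=1$ and, for each $1\le t\le g$ and $v\in G_t$, a *$t$-link* on $(A_{t-1},A_t,v)$, which requires $A_{t-1}\le A_t$ and allows either value of $v$;
3. the *main scheme*
$$\rho\big(A_g,\ Q_1(Z_1),\dots,Q_d(Z_d),\ (X_i(\{x_i\}))_i,\ (K_\gamma(S_\gamma))_\gamma\big),$$
where $\rho$ requires that the first $d+1$ entries are not all 1 and that all other entries are 0.

Only the main scheme contains parameters. Its relation has $2^{d+1}-1$ tuples, so the examples have polynomial size. The instance is narrow, because $d+1\le\log n$ and all other relations have arity at most 3. We set $k=2g+1$.

For a value of $x$, let $\Omega_x$ consist of all $A_t$, all members of singleton groups, and all $X_i(x_i)$. Then $|\Omega_x|=k$. Let $\Phi_x$ be the set of constraints whose unknowns all lie in $\Omega_x$. It contains the constraints in item 1, the constraint $A_0=1$, and one $t$-link for each $t$. Its main constraints are exactly the instances given by the pairs $(x,z)$ that satisfy $F$.

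*Fact a). The set $\Phi_x$ is unsatisfiable iff $x$ satisfies (2).*

The constraints in items 1 and 2 say precisely that all $A_t$ equal 1, that the selectors encode some $y\in[N]^N$, and that $Q_j(i,c)=1$ iff $y_i=c$. The unknowns of sorts $X_i$ and $K_\gamma$ may be set to 0 without loss. The main constraint for $(x,z)$ then fails iff $y_{i_j}=c_j$ for all $j$. This proves the fact.

*Fact b). Every unsatisfiable $U\subseteq\Phi$ with at most $k$ unknowns is contained in some $\Phi_x$.*

Suppose that $U$ has no $t$-link for some $t$. Set $A_0,\dots,A_{t-1}$ to 1 and $A_t,\dots,A_g$ to 0. Satisfy item 1 using any $y$, and set all remaining unknowns to 0. This satisfies $U$, a contradiction.

Hence $U$ mentions all $g+1$ unknowns $A_t$ and a member of each of the $g$ groups. These exhaust the budget $k$, so the set of unknowns of $U$ is some $\Omega_x$. This proves the fact.

We conclude that $w\in L$ iff the instance has a solution.

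*Only if part.* If $x$ satisfies (2), then $C_{\Phi_x}$ is a solution by Fact a) and Lemma 6.

*If part.* By Lemma 6, a solution yields an unsatisfiable $U$ with at most $k$ unknowns. By Fact b), some $\Phi_x$ is unsatisfiable. By Fact a), this $x$ satisfies (2). □

**Corollary 9.** *(i) The variable-bounded ILP-consistency problem is not $\Pi_2^P$-hard, and hence not $\Sigma_3^P$-hard, unless $\mathbf{NEXP}^{\mathbf{NP}}$ is closed under complement.*

*(ii) Under (H), it is not in $\Sigma_2\mathrm{TIME}(n^{o(\log n)})$, and hence not in $\Sigma_2^P$.*

PROOF. (i) Hardness would give $\Pi_2^P\subseteq\Sigma_2\mathrm{TIME}(n^{O(\log n)})$. Padding to length $2^{n^c}$ then puts the complement of each language of $\Sigma_2\mathrm{TIME}(2^{n^c})$ in $\Sigma_2\mathrm{TIME}(2^{O(n^{2c})})$.

(ii) Take a formula as in (H), put $d=\lceil\sqrt v\rceil$, and append $2^d$ padding symbols. An assignment to the universal variables fits into $d$ numbers of $d$ bits each. So the padded language is in $\Sigma_3^P[\log]$. Theorem 8 produces an equivalent instance of size $n=2^{O(d)}$ in time $2^{O(d)}$, and $n^{o(\log n)}=2^{o(v)}$. □

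Counting variables therefore adds a third source of complexity to the two identified in [7], namely the search for a violated literal in a clause too long to write down. If $V$ could read all of $y$, our construction would remain correct, but the relation $\rho$ would be exponentially large. Corollary 9(i) shows that no other construction avoids this unless the exponential hierarchy collapses. We leave open whether the problem remains in $\Sigma_3^P[\log]$ on instances that are not narrow.

## 4 Further Complexity Results

We first consider the number of examples needed for learning. Over a vocabulary of at most $n$ predicate symbols, take the hypotheses with at most $n$ variables as classifiers of the examples of size at most $n$. Let $\delta(n)$ be the largest VC dimension obtained in this way.

**Proposition 10.** *We have $\delta(n)=n^{(1+o(1))\log n}$. The lower bound holds with two predicate symbols and with all variables occurring in the head.*

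PROOF. *Upper bound.* A clause with a predicate of arity at least $n$ subsumes no example. For any other clause, apply Lemma 5 to each predicate, with $s=\lfloor n/(r+1)\rfloor$ for arity $r$. By (1), a subclause with at most $4n^{\log n+2}$ literals subsumes the same examples.

There are at most $2n^{n+1}$ possible literals. So the logarithm of the number of different classifiers, which bounds the VC dimension, is at most $n^{\log n+O(1)}$.

*Lower bound.* Put $q=2^d$, and let $\bar X$ list variables $X_{j,c}$ for $1\le j\le d$ and $c\in[q]$. For $\alpha\in[q]^d$, let $\chi_\alpha$ be the Boolean tuple with 1 exactly in the positions $(j,\alpha_j)$. For $S\subseteq[q]^d$, define
$$e_\alpha=\ h(\chi_\alpha)\leftarrow\bigwedge_{t\in\mathrm{NAND}}p(t),\qquad
H_S=\ h(\bar X)\leftarrow\bigwedge_{\beta\in S}p(X_{1,\beta_1},\dots,X_{d,\beta_d}).$$
The head fixes the substitution, and $H_S$ subsumes $e_\alpha$ iff $\alpha\notin S$. Thus clauses with $d2^d$ variables shatter $2^{d^2}$ examples of size $O(d2^d)$. □

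By the characterisation of sample complexity through the VC dimension [2], the same expression gives the worst-case number of examples needed to PAC-learn these classes with small constant error and failure probability, disregarding computation time.

We now write $k$ in binary. From here on, $n$ is the size of the examples plus the number of bits of $k$.

**Theorem 11.** *With $k$ in binary, deciding whether there is a consistent hypothesis with at most $k$ literals is $\mathbf{NEXP}^{\mathbf{NP}}$-complete. The same holds for at most $k$ variables. Moreover, for some $\varepsilon>0$ it is $\mathbf{NEXP}^{\mathbf{NP}}$-hard to distinguish the following cases:*

- *some consistent clause has at most $k$ literals and at most $k$ variables;*
- *consistent clauses exist, but each has more than $2^{n^\varepsilon}k$ literals and more than $2^{n^\varepsilon}k$ variables.*

*Hardness holds for arity at most 4 and a single negative example over two constants.*

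PROOF. *Membership.* Take a solution and substitutions mapping it into the positive examples. Identify any two variables on which all these substitutions agree. The result is again a solution. Each of its literals is determined by its images, so it has at most $\prod_{e\in E^+}|e|\le2^n$ literals. We can guess it together with the substitutions, and check the negative examples universally, in exponential time.

*Hardness.* Fix an $\mathbf{NEXP}^{\mathbf{NP}}$-complete language $L$. There are a polynomial $p(|w|)\ge|w|+4$ and, for $D=2^{p(|w|)}$, a predicate $V$ computable in time $D^{O(1)}$ such that
$$w\in L\iff\exists x\in\{0,1\}^D\ \forall y\in\{0,1\}^D:\ V(w,x,y).$$
Call $x$ *winning* if $V(w,x,y)$ holds for all $y$.

Let $\mathbb F$ be the field with $q=4D^2$ elements, and let $f_x$ be the polynomial of degree less than $D$ with coefficient vector $x$. Call $S\subseteq\mathbb F^2$ *good* if $|S|\ge qD$ or if $S$ contains the graph of $f_x$ for a winning $x$. Otherwise call it *bad*. Supersets of good sets are good. The smallest good set has size $q$ if $w\in L$, and size $qD$ otherwise.

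Bad sets can be recognised nondeterministically in time $D^{O(1)}$. First check that $|S|<qD$, which gives $q>\sqrt{D|S|}$. Then use (T1) to list the polynomials $f_x$ whose graphs lie in $S$, and guess and check a refuting $y$ for each.

Identify $\mathbb F^2$ with $\{0,1\}^\nu$, and let $\Psi$ be the 3CNF given by (T2) for this machine. Take three copies of each variable and add clauses making the copies equal. We may then assume the following, for some polynomially bounded $\mu\ge\nu$.

- The variables of $\Psi$ are $R_1(v),R_2(v),R_3(v)$ for $v\in\{0,1\}^\mu$, and each clause has one literal from each of the three families.
- The variable expressing $a\in S$ is $R_1(a0^{\mu-\nu})$.
- A polynomial-size NAND circuit has an output gate $g_\tau$ for each of the eight sign patterns $\tau$. On input $v_1v_2v_3$, this gate tells whether the clause $\tau(R_1(v_1),R_2(v_2),R_3(v_3))$ belongs to $\Psi$.

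Split $\bar u=u_1\dots u_{3\mu}$ into blocks $Z_1,Z_2,Z_3$ of length $\mu$, and introduce a sort $G_g$ for each gate $g$. The *light* schemes are:

1. $G_i(u_1\dots u_{i-1}\,\beta\,u_{i+1}\dots u_{3\mu})=\beta$, for each input gate $i$ and each bit $\beta$;
2. $G_g(\bar u)=\neg(G_{g'}(\bar u)\wedge G_{g''}(\bar u))$, for each gate $g$ with inputs $g',g''$;
3. $G_{g_\tau}(\bar u)\rightarrow\tau(R_1(Z_1),R_2(Z_2),R_3(Z_3))$, for each $\tau$;
4. $T(u_1\dots u_\nu)\rightarrow R_1(u_1\dots u_\nu0^{\mu-\nu})$.

Items 1 and 2 force all gates to take their correct values on all inputs. Item 3 then says exactly that $\Psi$ holds.

Let $M$ be $4\cdot2^{3\mu}$ times the number of light schemes. It bounds both the number of light constraints and the number of their unknowns. Choose the least $h$ with $W=2^{h+1}-1\ge M$, and use $\max(3\mu,\nu+h)$ parameters. The *heavy* schemes are
$$T(u_1\dots u_{\nu+h})=1$$
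and, for $\nu\le j<\nu+h$,
$$T(u_1\dots u_j0)\wedge T(u_1\dots u_j1)\rightarrow T(u_1\dots u_j).$$
Their instances form disjoint trees, one with root $T(a)$ for each $a\in\mathbb F^2$. Each tree has $W$ constraints and $W$ unknowns. For $U\subseteq\Phi$, let $S(U)$ be the set of those $a$ whose whole tree lies in $U$.

*Fact a). If $U$ contains all light constraints and $S(U)$ is good, then $U$ is unsatisfiable.*

A satisfying assignment would set $T(a)=1$ for all $a\in S(U)$. It would therefore give a model of $\Psi$ encoding a superset of $S(U)$. That superset would be both good and bad.

*Fact b). If $S(U)$ is bad, then $U$ is satisfiable.*

Set a tree node to 1 iff all constraints of its subtree lie in $U$. This satisfies the heavy constraints of $U$, and $T(a)=1$ iff $a\in S(U)$. Give the gates their correct values, and take a model of $\Psi$ encoding $S(U)$. All light constraints then hold.

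Put $k=(q+1)W$ and apply Lemma 6. Since $\mathbb F^2$ is good, a consistent clause always exists.

If $w\in L$, the light constraints together with $q$ suitable trees give a consistent clause with at most $k$ literals and variables. If $w\notin L$, every unsatisfiable subset contains at least $qD$ whole trees. Every consistent clause then has at least
$$qDW>kD/2\ge 8\cdot2^{|w|}k$$
literals, and at least as many variables. The examples and $k$ are computable in time polynomial in $|w|$, so $|w|\ge n^\varepsilon$ for a fixed $\varepsilon>0$ and all $|w|\ge2$. □

By the relativised nondeterministic time hierarchy theorem, these problems are not in $\Sigma_2^P$. They are also harder than the problem with no size bound at all, unless $\mathbf{NEXP}^{\mathbf{NP}}=\text{co-}\mathbf{NEXP}$.

The consistency problem for 1,2-nondeterminate clauses with distinct predicates is in $\Sigma_2^P$ [7]. Once predicates may repeat, this fragment has the full complexity found above.

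**Corollary 12.** *The completeness and gap statements of Theorem 11 also hold for 1,2-nondeterminate hypotheses, with examples of arity at most 2 and a single negative example.*

PROOF. Identifying variables keeps a clause 1,2-nondeterminate, so membership follows as before.

For hardness, transform each example of the preceding proof. Replace every atom $\ell=p_\sigma(t_1,\dots,t_r)$ by the atoms $p_{\sigma,j}(c_\ell,t_j)$, $1\le j\le r$, where $c_\ell$ is a new constant. Add a head $\mathit{goal}(o)$, with $o$ new, and an atom $\mathit{link}(o,c)$ for every other constant $c$. Use the bound $7k$.

If $w\in L$, apply the same transformation to the consistent clause found above, with new variables in place of new constants. The result is consistent and 1,2-nondeterminate, and has at most $7k$ literals and variables.

Conversely, let $C$ be consistent with the new examples, with substitutions $\vartheta_i$ into the positive ones. If $p_{\sigma,j}(X,X')$ occurs in $C$, the constants $X\vartheta_i$ name one $p_\sigma$-atom in each original positive example. As in Lemma 6, these atoms determine an instance $I(X)$ of $\sigma$, and the constants $X'\vartheta_i$ spell its $j$-th unknown. Let $U$ be the set of all these $I(X)$. Then $C$ has at least $|U|$ literals and at least $|U|$ variables.

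Suppose that $U$ has a satisfying assignment. Send each such $X'$ to the value of its unknown. Send each such $X$ to $c_\ell$, where $\ell$ is the atom of $e^-$ onto which the assignment maps $I(X)$. Send the variables with $\vartheta_1$-image $o$ to $o$, and all remaining variables to 0. The first three cases are disjoint, since their $\vartheta_1$-images are of different kinds.

This substitution maps $C$ into the new negative example, a contradiction. So $U$ is unsatisfiable. If $w\notin L$, it follows that $|U|\ge qDW>2^{|w|}\cdot7k$. □
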